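# Similar Classifiers and Sharp VC Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bax showed that the growth function $m(n)$ in the VC bound may be divided by $k$ when every output pattern has $k-1$ neighbors within $r$ disagreements. With $d$ in-sample examples and $d'$ test examples, the price is an extra term $r/\min(d,d')$ in the error bound. Under the same hypothesis, we lower the price in the exponential form of the bound to $\sqrt{r\ln(m(n)/k)/(dd')}$, plus a remainder. We show that this term is best possible, including its coefficient 1.

**Key words** learning theory, Vapnik-Chervonenkis, similar classifiers, covering numbers, mutual information, separating planes.

## 1 Introduction

We use the framework of Bax [2]. Inputs are drawn independently from a distribution $P$ and labelled by a Boolean target function. There are $d$ in-sample inputs and $d'$ test inputs. A class $G$ of classifiers is fixed in advance, and $\nu$ and $\nu'$ denote the in-sample and test error rates of a classifier. We take $G$ to be countable to avoid questions of measurability. Write
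$$n=d+d',\qquad D=\min(d,d'),\qquad N=dd'/n .$$

The Vapnik-Chervonenkis bound [17] pays for each of the $m(n)$ output patterns that $G$ can produce on $n$ inputs. Bax reduces this count to $K=m(n)/k$ when every pattern has $k-1$ neighbors within $r$ disagreements, and he adds $r/D$ to the error bound. We show that the correct price is
$$\sqrt{\frac{r\ln K}{dd'}} .$$
For $d=d'$, this is the old price multiplied by $\sqrt{(\ln K)/r}$.

The neighbor condition is assumed for every multiset of inputs, but Bax applies it only to the multiset that is drawn. Our gain comes from also applying it to atypical multisets, built from the classifier that overfits.

Section 2 recalls Bax's bound and later results. Section 3 derives the new bound, stated as Theorem 1. Section 4 applies it to separating planes. Section 5 constructs classes that match it, giving Theorem 2.

## 2 Uniform Error Bounds

Bax assumes that, for each multiset of $n$ inputs, the patterns of $G$ belong to a multiset of at most $m(n)$ patterns in which every member has at least $k-1$ others within $r$ disagreements. This is the hypothesis of his Theorem 2, and his Theorem 1 is a special case. He concludes that
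$$\Pr\{\forall g\in G:\ \nu'<\nu+\epsilon+r/D\}\ge 1-\frac{m(n)}{k}B(\epsilon), \tag{1}$$
where $B(\epsilon)$ is a hypergeometric tail bound for one classifier. His Theorem 3 replaces $m(n)/k$ by $S$ when, for each multiset, $S$ central classifiers cover $G$ within $r$ disagreements.

Each of these hypotheses implies the following condition, with $K=m(n)/k$ or $K=S$. (Use the uniform distribution on the patterns or on the central classifiers.)

**Neighbor condition.** *For every list of $n$ inputs, with repetitions allowed, there is a distribution on $\{0,1\}^n$ that gives mass at least $1/K$ to the patterns within $r$ disagreements of $g$, for each $g\in G$.*

We allow real $r$ and write $\rho=r/n$. For $\rho<1/2$, the condition forces $K\ge2$ unless $G$ is a single function, as one sees by repeating an input on which two classifiers differ.

Later work uses similarity in several ways. Vorontsov [18] computes exact overfitting probabilities for structured classes. Mania et al. [11] consider $M$ classifiers with a cover of size $S$ at disagreement rate $\rho$. For a range of $\rho$, they bound the deviation from the true error, at confidence $1-\delta$, by the larger of $\sqrt{2\ln(4S/\delta)/d}$ and $\sqrt{32\rho\ln(4M/\delta)/d}$. Chaining bounds [7, 16] and their information-theoretic forms [1, 10] use covers at all radii and lose constant factors in the complexity term.

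The closest general result is due to Li, Long and Srinivasan [9], and we will use it. Let a family of sets have VC dimension at most $V$, let $0<\alpha,\delta<1$, and let $0<\sigma\le1/2$. For an absolute constant $C_0$, the empirical distribution $P_j$ of $j$ independent inputs satisfies, with probability at least $1-\delta$ and for all sets $R$ in the family,
$$|P_j(R)-P(R)|\le\alpha\,(P_j(R)+P(R)+\sigma),\qquad\text{provided } j\ge \frac{C_0}{\alpha^2\sigma}\Big(V\ln\frac1\sigma+\ln\frac1\delta\Big). \tag{2}$$
In the range of interest the neighbor condition gives $V=O(\ln K)$. So (2) prices a disagreement rate $\rho$ at an unspecified multiple of $\sqrt{\rho\ln(1/\rho)\ln K/N}$. Our price is $\sqrt{\rho\ln K/N}$. To our knowledge, both the removal of $\ln(1/\rho)$ and the exact coefficient are new.

## 3 Improved Uniform Error Bound

Assume the neighbor condition with $K\ge2$ and $\rho\le1/5$. In this section all constants in $O(\cdot)$ are absolute. We write $h$ for binary entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy, all in nats. We often use the Donsker-Varadhan inequality
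$$\mathrm E_\mu\psi\le \mathrm{KL}(\mu\|\pi)+\ln \mathrm E_\pi e^{\psi}. \tag{3}$$

Replace each classifier by the function $f$ that is $+1$ where it errs and $-1$ elsewhere. The class $F$ of these functions also satisfies the neighbor condition. For a bounded function $v$, let
$$X(v)=\sqrt N\,(\text{test mean of }v-\text{in-sample mean of }v).$$
Then $X(f)=2\sqrt N(\nu'-\nu)$.

The variable $X(v)$ is a sum of independent centered terms, each bounded by $b=2\|v\|_\infty/\sqrt N$. Its variance is at most $\|v\|^2=\int v^2dP$. Since $e^x\le1+x+\frac12x^2(1+b)$ for $|x|\le b\le1$,
$$\ln \mathrm E\,e^{X(v)}\le\tfrac12(1+b)\|v\|^2\qquad\text{when }b\le1. \tag{4}$$

### 3.1 Guessing Outputs from Neighbors

Let $f$ be a random member of $F$. Let $Z$ be a random element that specifies inputs $z_1,\dots,z_j$ and positive integers $w_1,\dots,w_j$ with sum at most $n$. Let $W$ be any further random element. The three may be dependent.

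List each $z_i$ exactly $w_i$ times, and pad the list to length $n$. Draw a pattern from the distribution supplied by the neighbor condition, conditioned on lying within $r$ disagreements of $f$. Let $\hat y_i$ be its value at a uniformly chosen copy of $z_i$. The conditioning costs at most $\ln K$ in relative entropy, so
$$I(f,W;\hat y\mid Z)\le\ln K,\qquad \mathrm E\Big[\sum_i w_i\,1\{\hat y_i\ne f(z_i)\}\ \Big|\ Z\Big]\le r. \tag{5}$$

For a first application, fix $j\le n$ inputs and take $w_i=\lfloor n/j\rfloor\ge n/(2j)$. Let the pattern of $f$ be uniform over the possible patterns. The expected fraction of wrong guesses is at most $2\rho$. Fano's inequality, applied to each coordinate, gives
$$\ln(\text{number of patterns on }j\text{ inputs})\le\ln K+j\,h(2\rho). \tag{6}$$

### 3.2 Conditioning on Failure

Our goal is to prove, for an absolute constant $C$, that
$$\Pr\Big\{\exists g:\ \nu'\ge\nu+\epsilon+\sqrt{\rho\ln K/N}+C\epsilon(\rho^{0.52}+\epsilon^{0.9})\Big\}\le Ke^{-2N\epsilon^2}. \tag{7}$$

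We may assume that $2N\epsilon^2>\ln K$. We may also assume that $\epsilon$ is below a small absolute constant, since otherwise the event is empty for large $C$. By (6), a shattered set of size $j\le n$ has $j\le50\ln K<n$. Hence $F$ has VC dimension at most $50\ln K$.

If $\rho<\epsilon^{9/5}$, increase $r$ until equality holds. The neighbor condition persists, and the threshold in (7) grows by $O((1+C)\epsilon^{1.9})$, which a larger constant absorbs. So assume $\epsilon\le\rho^{5/9}$.

If $\rho$ exceeds any given positive constant, (7) follows for large $C$ by applying (2) to both samples, with $\sigma=1/2$ and $\alpha$ a large multiple of $\epsilon$. So assume that $\rho$ is below a sufficiently small absolute constant. Put
$$\theta=\rho^{1/44},\quad \ell=\ln(1/\rho),\quad \sigma=\theta^2\rho,\quad A=2N\epsilon^2+2\rho,\quad \tau=\sqrt{2A}.$$
Then
$$\ln2\le A\le\rho n,\qquad \epsilon\le\theta\sqrt\rho,\qquad \tau\le2\sqrt N\epsilon(1+2\rho).$$

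Suppose, for a contradiction, that the event
$$\exists g:\quad\nu'\ge\nu+\epsilon+\sqrt{\rho\ln K/N}+\epsilon\rho^{0.52} \tag{8}$$
has probability greater than $Ke^{-2N\epsilon^2}$.

The sets $\{f=1,f'=-1\}$ with $f,f'\in F$ have VC dimension $O(A)$ [3]. Apply (2) to them on both samples, with $\delta=\rho e^{-A}/2$ and $\alpha$ a large multiple of $\sqrt{A\ell/(N\sigma)}$. We have $\alpha\le1/2$ because $\epsilon\le\rho^{5/9}$. Outside an event of probability $\rho e^{-A}$,
$$|X(f)-X(f')|\le T\,(P\{f\ne f'\}+\sigma)\quad\text{for all }f,f'\in F,\qquad T=O\big(\sqrt{A\ell/\sigma}\big). \tag{9}$$

Let $e^{-L}$ be the probability that (8) and (9) both hold, and put $a=A-L$. Since $e^{-L}\ge(1-\rho)Ke^{-2N\epsilon^2}$, we have $\ln K\le a\le A$.

From now on, condition the data on (8) and (9). Let $f$ be the error function of the first classifier, in a fixed enumeration, that satisfies (8). Then
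$$\mathrm E X(f)\ge\tau\big(1+\tfrac12\rho^{0.52}\big)+2\sqrt{\rho\ln K}. \tag{10}$$
We will contradict (10).

### 3.3 Revealing the Failing Classifier

An *observation* $W$ is a random element generated from $f$ and fresh randomness. Define
$$m_W(z)=\mathrm E[f(z)\mid W],\qquad q_W(z)=\min_{y=\pm1}\Pr\{f(z)=y\mid W\},$$
$$e(W)=\mathrm E\|f-m_W\|^2=\mathrm E\int4q_W(1-q_W)\,dP .$$
Draw $f'$ from the conditional law of $f$ given $W$, independently of everything else given $W$. Then $\mathrm EX(f')=\mathrm EX(m_W)$ and $\mathrm E\,P\{f\ne f'\}=e(W)/2$. By (9),
$$\mathrm EX(f)\le \mathrm EX(m_W)+T\,(e(W)+\sigma). \tag{11}$$

Next we bound $\mathrm EX(m_W)$. The use of mutual information follows [14, 1], and the weighting of levels is modelled on Derrida's generalized random energy model [6].

Let $W_1,\dots,W_J$ be observations, each containing the previous one, with $J\le3$. Let $0<\beta_1\le\dots\le\beta_J\le\sqrt N/4$. Write
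$$m_j=m_{W_j},\qquad e_j=e(W_j),\qquad I_j=L+I(f;W_j),$$
and set $m_0=0$, $e_0=1$, $I_0=0$.

The function $v_j=\sum_{i\le j}\beta_i(m_i-m_{i-1})$ is determined by $W_j$, and summation by parts gives $\|v_j\|_\infty\le2\beta_j$. Martingale increments are orthogonal, so $\mathrm E\|v_j\|^2\le\sum_{i\le j}\beta_i^2e_{i-1}$. The law of the data given $W_j$ has mean relative entropy at most $I_j$ from $P^n$. By (3) and (4),
$$\mathrm EX(v_j)\le I_j+\frac12\Big(1+\frac{4\beta_j}{\sqrt N}\Big)\sum_{i\le j}\beta_i^2e_{i-1}.$$
Multiply by $1/\beta_j-1/\beta_{j+1}$, where $1/\beta_{J+1}=0$, and sum over $j$. This gives
$$\mathrm EX(m_J)\le\sum_{j=1}^J\left[\frac{I_j-I_{j-1}}{\beta_j}+\frac{\beta_je_{j-1}}2\Big(1+\frac{12\beta_j}{\sqrt N}\Big)\right]. \tag{12}$$

As in Haussler's packing argument [7], we observe $f$ at random inputs. Draw a fresh independent sequence from $P$. Let $Y_u$ consist of its first $u$ inputs and the values of $f$ on them. Put
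$$\Phi(u)=I(f;Y_u),\qquad \phi(u)=\Phi(u+1)-\Phi(u)=\mathrm E\int h(q_{Y_u})\,dP .$$
Here $\Phi(u)$ is the entropy of the values given the inputs, and $\phi$ is nonincreasing. By (6) and the inequality $h(q)\ge2q(1-q)$,
$$\Phi(u)\le a+u\,h(2\rho)\quad(u\le n),\qquad e(Y_u)\le2\phi(u). \tag{13}$$

Choose
$$s=\lceil A\theta^{11}/\rho\rceil,\qquad t=\lceil A\theta^6\ell/\rho\rceil .$$
Then $s\le t\le\theta n$. Since $\theta^{11}=\rho^{1/4}$, we have $\phi(s)\le\Phi(s)/s=O(\rho^{3/4})$. Apply (10), (11) and (12) with $J=1$, $W_1=Y_s$ and $\beta_1=\tau$:
$$\tau\le\tau-\frac{a-\Phi(s)}\tau+O(\epsilon\tau)+O(T\rho^{3/4}).$$
Hence
$$a-\Phi(s)\le O(A\theta^{10}\ell)=O(t\theta^4\rho). \tag{14}$$
Thus $s$ values of $f$ already use nearly all the information that (5) allows.

We also need a point at which $\phi$ is nearly constant. By (13) and (14),
$$\phi(s+t)\le\frac{\Phi(s+t)-\Phi(s)}t=O(\rho\ell).$$
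The differences $\phi(s+it)-\phi(s+(i+1)t)$ for $1\le i\le\lceil\ell\theta^{-4}\rceil$ sum to at most $\phi(s+t)$. So some $s_*=s+it$ satisfies
$$\phi(s_*)-\phi(s_*+t)=O(\theta^4\rho),\qquad s_*=O(A\theta^2\ell^2/\rho). \tag{15}$$
In particular, $s_*\le n$. This way of making further values nearly independent is the pinning argument of [12, 13].

### 3.4 The Region of Disagreement

Let $W=Y_{s_*}$, and define
$$\tilde q(z)=\min\{\tfrac12,\ q_W(z)/\theta^2\},\qquad Q=\mathrm E\int\tilde q\,dP .$$
The main step of the proof is to show that
$$Q\le\rho\,(1+O(\theta)). \tag{16}$$
This says that almost all remaining uncertainty about $f$ lies in a region of mean probability at most about $2\rho$. To prove it, we build a multiset on which unlikely values of $f$ are overrepresented.

**The multiset.** Draw $t$ fresh inputs from $P$ and label them by $f$. Compare their law given $W$ with a reference law, in which the inputs are drawn from $P$ and the labels are drawn independently with probabilities $\Pr\{f(z)=y\mid W\}$. The mean relative entropy from the reference law is
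$$\Delta=t\phi(s_*)-\big(\Phi(s_*+t)-\Phi(s_*)\big)=O(t\theta^4\rho), \tag{17}$$
by (15).

At each input $z$, let $\tilde p(y\mid z)$ give probability $\tilde q(z)$ to the less likely label and $1-\tilde q(z)$ to the other. Independently keep each of the $t$ pairs $(z,y)$ with probability
$$\theta^2\,\frac{\tilde p(y\mid z)}{\Pr\{f(z)=y\mid W\}}\le1,$$
and replace the rest by blanks. Let $Z'$ be the resulting list of inputs and blanks. Let $y'$ be the kept labels, and let $j$ be their number.

Under the reference law the entries are independent. Each is kept with probability $\theta^2$, a kept input has law $P$, and its label has law $\tilde p$. In particular, the reference law of $Z'$ does not depend on $W$.

Let $\Delta_1$ be the mean relative entropy of $Z'$ given $W$ from its reference law. Let $\Delta_2$ be the corresponding quantity for $y'$ given $(W,Z')$. Data processing and the chain rule give $\Delta_1+\Delta_2\le\Delta$.

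Let $Z$ consist of $Z'$ and the $s$ inputs of $Y_s$, and let $y$ be the labels of $Y_s$. Give each of these $s$ inputs weight $\lfloor\theta n/s\rfloor$. Give each kept input weight
$$\lfloor(1-\theta)n/j\rfloor\ge(1-2\theta)n/j.$$
Form the guesses $\hat y$ of Section 3.1. The labels $y$ are determined by $W$, and $y'$ is determined by $(f,Z)$. By (5) and the chain rule,
$$a\ge I(y;\hat y\mid Z)+I(y';\hat y\mid Z,W). \tag{18}$$

**The first term.** Conditioning on $Z'$ lowers the entropy $\Phi(s)$ of $y$ given its inputs by at most $I(W;Z')\le\Delta_1$. By (5), the expected fraction of wrong guesses of $y$ is at most $2\rho/\theta$. Fano's inequality gives
$$I(y;\hat y\mid Z)\ge\Phi(s)-\Delta_1-s\,h(2\rho/\theta). \tag{19}$$

**The second term.** Let $\xi$ be the number of wrong guesses of $y'$. Let $\Sigma$ be the sum of $\tilde q$ over the kept inputs, and put $\theta'=1-e^{-\theta}$.

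Under the reference law, any fixed guess at $z$ is wrong with probability at least $\tilde q(z)$. So, for fixed $(W,Z,\hat y)$, the reference mean of $e^{-\theta\xi}$ is at most $e^{-\theta'\Sigma}$. Apply (3) to the law of $y'$ given $(W,Z,\hat y)$:
$$I(y';\hat y\mid Z,W)+\Delta_2\ge\theta'\,\mathrm E\Sigma-\theta\,\mathrm E\xi. \tag{20}$$

Now apply (3) twice to the law of $Z'$ given $W$, with $\psi=-\theta'\Sigma$ and with $\psi=\theta j$. Since $1-e^{-\theta'\tilde q}\ge(\theta-\theta^2)\tilde q$ and $e^\theta-1\le\theta+\theta^2$,
$$\theta'\,\mathrm E\Sigma\ge t\theta^3(1-\theta)Q-\Delta_1,\qquad \theta\,\mathrm Ej\le t\theta^3(1+\theta)+\Delta_1. \tag{21}$$
Finally, (5) gives $\mathrm E\xi\le\rho\,\mathrm Ej/(1-2\theta)$.

Combining (18)–(21),
$$t\theta^3\Big[(1-\theta)Q-\frac{1+\theta}{1-2\theta}\,\rho\Big]\le a-\Phi(s)+s\,h(2\rho/\theta)+3\Delta .$$
We have $s\,h(2\rho/\theta)=O(A\theta^{10}\ell)$. With (14) and (17), the right side is at most $O(t\theta^4\rho)$. This proves (16).

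### 3.5 The Bound in the VC Framework

We apply (12) with three observations and
$$\beta_1=\tau,\qquad\beta_2=\theta\sqrt{A/\rho},\qquad\beta_3=\max\{\beta_2,\sqrt{(\ln K)/\rho}\}.$$
Note that $\beta_2\ge2\beta_1$ and $\beta_3/\sqrt N=O(\theta)$.

**First observation.** Put $\Lambda=4\beta_1\beta_2\ge1$ and $u_*=\lceil\Lambda\ell\rceil\le s$. Let $u$ minimize $\Phi(u)+\Lambda\phi(u)$ over $0\le u<u_*$, and call the minimum $\kappa$. For each $i<u_*$,
$$\kappa-\Phi(i+1)\le(1-1/\Lambda)(\kappa-\Phi(i)).$$
Iterating gives $\kappa-\Phi(u_*)\le\rho\kappa$. By (13),
$$\Phi(u)-a+\Lambda\phi(u)\le O(\Lambda\rho\ell^2). \tag{22}$$
Take $W_1=Y_u$.

**Second observation.** Take $W_2=W=Y_{s_*}$. We have $4q_W(1-q_W)\le2\tilde q$. So (13), (15) and (16) give
$$\Phi(s_*)-a\le O(A\theta^2\ell^3),\qquad e_2\le2\rho(1+O(\theta)). \tag{23}$$

**Third observation.** Let $U=\{z:\tilde q(z)=1/2\}$. By (16),
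$$\mathrm E\,P(U)=O(\rho),\qquad \mathrm E\int_{U^c}q_W\,dP=O(\sigma).$$
Let $W_3$ consist of $W_2$ and $s$ fresh labelled inputs drawn from $P(\cdot\mid U)$. If $P(U)=0$, draw them from $P$. By (6), for every value of $W_2$, the new labels have conditional entropy at most $\ln K+s\,h(2\rho)$. Thus
$$I_3-I_2\le\ln K+O(A\theta^{11}\ell). \tag{24}$$

Entropy increments are again nonincreasing. So one more label from $U$ has conditional entropy at most $(\ln K)/s+h(2\rho)=O(\rho^{3/4})$. Outside $U$, further conditioning cannot increase the mean conditional variance. Hence
$$e_3=O(\rho\cdot\rho^{3/4})+O(\sigma)=O(\sigma). \tag{25}$$

**Combining the observations.** The information terms in (12) sum to
$$\frac\tau2+\Big(\frac1{\beta_1}-\frac1{\beta_2}\Big)(\Phi(u)-a)+\frac{\Phi(s_*)-a}{\beta_2}+\frac{I_3-I_2}{\beta_3}.$$
The variance terms sum to at most
$$\frac\tau2(1+O(\epsilon))+2\beta_2\phi(u)+\beta_3\rho(1+O(\theta)).$$
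We have $2\beta_2\le(1/\beta_1-1/\beta_2)\Lambda$. So (22) bounds the two terms involving $u$, taken together, by $O(\beta_2\rho\ell^2)$. Also,
$$\frac{\ln K}{\beta_3}+\beta_3\rho\le2\sqrt{\rho\ln K}+\theta\sqrt{\rho A}.$$
By (25), the last term of (11) is $O(T\sigma)=O(\theta\sqrt{\rho A\ell})$. With (23) and (24), we obtain
$$\mathrm EX(f)\le\tau+2\sqrt{\rho\ln K}+O(\tau\theta\ell^3\sqrt\rho).$$
Since $\frac12+\frac1{44}>0.52$, this contradicts (10) for small $\rho$. So (7) holds, and we have proved the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose $G$ satisfies the neighbor condition with $K\ge2$ and $r\le n/5$. Then, for every input distribution, every target function, and every $\epsilon>0$,*
$$\Pr\Big\{\forall g\in G:\ \nu'<\nu+\epsilon+\sqrt{\frac{r\ln K}{dd'}}+C\epsilon\Big(\big(\tfrac rn\big)^{0.52}+\epsilon^{0.9}\Big)\Big\}\ \ge\ 1-Ke^{-2N\epsilon^2}. \tag{26}$$
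*In particular, this applies with $K=m(n)/k$ under the hypothesis of Theorem 1 or Theorem 2 of [2], and with $K=S$ under that of Theorem 3 of [2].*

At a fixed confidence level, the square root has order $\epsilon\sqrt\rho$. The remainder then has lower order when $\rho\to0$ and $\epsilon=o(\rho^{5/9})$. We have not optimized its exponents.

## 4 Application to Separating Planes

Bax obtains $k=2r+1$ for separating planes in any dimension. We first show that in $\mathbb R^p$ one may take
$$k=\binom{r+p}{p}\qquad\text{for integers }0\le r\le n-p. \tag{27}$$
Counts of this kind are familiar in the study of arrangements; see [19].

Every pattern can be produced by a plane that touches no input. So rational parameters suffice, and every pattern survives a small perturbation of the inputs into general position. The perturbed patterns are the cells of a generic arrangement of $n$ hyperplanes through the origin of $\mathbb R^{p+1}$. There are $m(n)=2\sum_{i\le p}\binom{n-1}i$ of them [5].

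Let $c(n,p,r)$ be the least possible number of cells within $r$ disagreements of a cell, counting itself. It is at least 1 if $p=0$ or $r=0$. Otherwise, choose a hyperplane containing a facet of the cell. Consider the arrangement with this hyperplane deleted, and the arrangement induced on it.

Each cell of the first arrangement within $r-1$ disagreements has an extension within $r$. Each cell of the second within $r$ has an extension within $r$, on the side of the original cell. A sign vector counted in both ways has two extensions within $r$. Thus
$$c(n,p,r)\ge c(n-1,p,r-1)+c(n-1,p-1,r),$$
and Pascal's identity gives (27).

Since $m(n)\le2\binom{n-1+p}p$, we may take $K=2(n/(r+1))^p$. In (1), the term $r/D$ forces $r/n$ to shrink as the sample grows, so this $K$ grows. In Theorem 1 we may take $r=\lfloor n/5\rfloor$ when $n\ge2p$. At confidence $1-\delta$, this gives
$$\nu'\le\nu+O\Big(\sqrt{(p+\ln(1/\delta))/N}\Big).$$
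This order is known from chaining [7, 16]. Here it follows from a neighbor count at one radius.

## 5 Analysis

We now show that the square root in (26) cannot be reduced. Fix $\rho\in(0,1/2)$ and put $r=\lfloor\rho n\rfloor$. Let $d,d',K,\epsilon$ vary so that
$$\epsilon\to0,\qquad\ln n=o(\ln K),\qquad\delta:=Ke^{-2N\epsilon^2}\le\tfrac12. \tag{28}$$
Then $K\to\infty$ and $\ln K=o(N)$. Fix a small $\gamma\in(0,1/2)$, and put $\mu=2(1-\gamma)^2\rho$. Constants may now depend on $\rho$ and $\gamma$.

Let $P$ be uniform on $n^3$ points, and let the target be 0. We build $M_1=\lfloor K^{1-\gamma}\rfloor$ independent clusters, each with $M_2=\lfloor K^{1-2\gamma}\rfloor$ classifiers. A cluster has a free region $U$ that contains each point independently with probability $\mu$. Outside $U$, its members share one independent fair bit per point. Inside $U$, each member has its own independent fair bits.

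### 5.1 Central Classifiers for Every Multiset

We need a reverse hypercontractive inequality for monotone functions. The induction below is the usual one for such inequalities [4].

Let $\psi>0$ be a nonincreasing function of subsets of a finite set. Let $\bar\psi(U)$ be its average over the subsets of $U$. Let the random set $R$ contain each point independently with probability $(1-\gamma)\rho$. We claim that
$$\mathrm E\,[1/\bar\psi(U)]\le\big(\mathrm E\,\psi(R)^\gamma\big)^{-1/\gamma}. \tag{29}$$

For one point, scale $\psi$ so that its values are $1$ and $e^{-x}$, with $x\ge0$. The left side is
$$1+\mu\tanh(x/2)\le1+(1-\gamma)^2\rho\min(x,2).$$
The right side is at least
$$1+(1-\gamma)\rho\,\frac{1-e^{-\gamma x}}\gamma\ge1+(1-\gamma)^2\rho\min(x,2).$$

For the induction, split the set into one point and the rest, indexed by 1 and 2. Let $\psi_2$ be $\psi$ averaged in the second part only. It is still nonincreasing in the first part. Write $\|\cdot\|_{x,V}$ for $(\mathrm E_V|\cdot|^x)^{1/x}$. Then
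$$\|\bar\psi\|_{-1,U}\ \ge\ \big\|\,\|\psi_2\|_{\gamma,R_1}\big\|_{-1,U_2}\ \ge\ \big\|\,\|\psi_2\|_{-1,U_2}\big\|_{\gamma,R_1}\ \ge\ \|\psi\|_{\gamma,R}.$$
The three steps use the one-point case, the reverse Minkowski inequality with exponent $-1/\gamma$, and the induction hypothesis. This proves (29). By a limit, it also holds for $\psi\ge0$ with $\psi(\emptyset)>0$.

Fix a multiset of at most $n$ inputs. Let $\psi$ indicate that a set contains at most $r$ of them, counted with multiplicity. Markov's inequality gives $\mathrm E\psi(R)\ge\gamma$. Hence $\mathrm E[1/\bar\psi(U)]\le\gamma^{-1/\gamma}$.

Fill the free region of a cluster with new fair bits. The result is within $r$ disagreements of any given member with probability $\bar\psi(U)$. Using independent fillings and a union bound, or else the members themselves, we can cover the cluster with at most
$$\chi=\min\{M_2,\ (1+\ln M_2)/\bar\psi(U)\}$$
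central classifiers.

The variables $\chi$ are independent across clusters and have mean $O(\ln K)$. Since $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality gives
$$\Pr\Big\{\sum\chi\ge M_1(2\,\mathrm E\chi+1)\Big\}\le e^{-M_1/M_2}.$$
There are at most $(n^3+1)^n$ multisets, and $M_1/M_2$ eventually exceeds every fixed power of $n$. So, with probability at least $1-e^{-n}$, every multiset has a cover by $O(K^{1-\gamma}\ln K)$ central classifiers.

### 5.2 The Test Error

We use Kolmogorov's converse exponential inequality [8, Lemma 8.1]. Suppose a sum of independent centered variables, each bounded by $b$, has variance $v$. If $x\to\infty$ and $xb/\sqrt v\to0$, the sum exceeds $x\sqrt v$ with probability at least $e^{-(1+o(1))x^2/2}$.

The $n$ inputs $z_i$ are distinct with probability $1-o(1)$. Fix distinct inputs and average over the class. We have $X(f)=\sum_i\omega_if(z_i)$, where $\sum\omega_i^2=1$ and $|\omega_i|\le N^{-1/2}$. Put $A=2N\epsilon^2$.

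Call a cluster *good* if its shared bits contribute at least $(1-\gamma)\sqrt{2A(1-\mu)}$ to $X$, and if $\sum_{z_i\in U}\omega_i^2\ge(1-\gamma)\mu$. The shared contribution has variance $1-\mu$. By Hoeffding's inequality, the second requirement fails with probability at most $e^{-2\gamma^2\mu^2N}=o(e^{-A})$. So eventually a cluster is good with probability at least $e^{-(1-3\gamma/2)A}$. Some cluster is therefore good with probability at least
$$1-\exp\big(-\tfrac12\delta e^{\gamma A/2}\big)\ge(2-o(1))\delta .$$

Condition on all free regions and shared bits, and take the first good cluster. The private bits of each member contribute at least $(1-\gamma)\sqrt{2(1-\gamma)\mu\ln M_2}$ with probability at least $M_2^{-(1-\gamma)}$. So some member achieves this with probability $1-o(1)$. That member has
$$\nu'-\nu\ge(1-O(\gamma))\Big(\epsilon\sqrt{1-2\rho}+\sqrt{\rho\ln K/N}\Big), \tag{30}$$
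with an absolute constant in $O(\gamma)$.

Since $e^{-n}=o(\delta)$, some realization of the class has the covers of Section 5.1 and contains a member satisfying (30) with probability greater than $\delta$.

### 5.3 From Central Classifiers to Neighbors

The hypothesis of (1) allows only $m(n)$ patterns in all, so we must make room for copies of the central classifiers.

Add $n$ new inputs of probability zero, on which the old classifiers vanish. Add to the class the indicators of all sets of at most $w$ new inputs. Here $w$ is the least integer with
$$M:=\sum_{i\le w}\binom ni\ge2nK^2 .$$
Since $\binom nw\ge(n/w)^w$ and $\ln K=o(n)$, we have $w=o(\ln K)$.

On any multiset, at most $nw/r$ new inputs have multiplicity above $r/w$. The sets of at most $w$ of these inputs cover the new classifiers, and there are at most $(en/r)^w=K^{o(1)}$ such sets. So eventually the enlarged class has a cover of size $S\le K^{1-\gamma/2}$ on every multiset.

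On the multiset of all $n$ new inputs there are $M$ patterns, all within $2w\le r$ disagreements of one another. Every other multiset omits a new input. It therefore has at most
$$M-\frac{M-1}n+K^2\le M-\frac M{3n}$$
patterns. Thus $m(n)=M$.

Put $k=\lceil M/K\rceil$. Eventually $kS\le M/(3n)$, so on every other multiset we can add $k$ copies of each central pattern. The hypothesis of (1) then holds on all multisets. Taking $\gamma$ small gives the result.

**Theorem 2.** *Fix $\rho\in(0,1/2)$ and $\eta>0$, let $r=\lfloor\rho n\rfloor$, and assume (28). Eventually there are a finite class $G$, a distribution and a target such that the hypotheses of Theorems 2 and 3 of [2] hold with $m(n)/k\le K$ and $S\le K$, and*
$$\Pr\Big\{\exists g\in G:\ \nu'\ge\nu+(1-\eta)\Big(\epsilon\sqrt{1-2\rho}+\sqrt{\frac{r\ln K}{dd'}}\Big)\Big\}>Ke^{-2N\epsilon^2}.$$

Now fix a confidence level in $[1/2,1)$ and $\rho\le1/5$, and let $\ln n\ll\ln K\ll N$. Together, the two theorems show that the best uniform bound on $\nu'-\nu$ that follows from Bax's hypothesis is
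$$\Big(1+\sqrt{2\rho}+O(\rho^{0.52})+o(1)\Big)\sqrt{\frac{\ln K}{2N}}. \tag{31}$$
In particular, the coefficient of the square root in (26) cannot be lowered, whatever the value of $C$.

## 6 Discussion

By (31), a class that is covered on every multiset by $K$ classifiers at a small disagreement rate $\rho$ generalizes almost as well as a class of only $K$ classifiers. The worst-case loss is a factor of about $1+\sqrt{2\rho}$, however large the growth function is.

The words "every multiset" are needed. On one fixed list of inputs, the patterns within $r\le d'$ disagreements of the target have a single central classifier. Yet for every partition, one of them has $\nu=0$ and $\nu'=r/d'$.

Theorem 1 does not replace (1) for all parameter values. It uses $e^{-2N\epsilon^2}$ in place of $B(\epsilon)$, and our proof gives a large constant $C$. So (1) may be preferable for small samples, and for $d=d'$ it is preferable when $r\le\ln K$. It remains open to obtain the sharp price together with $B(\epsilon)$, and to find the exact factor in (31) for each fixed $\rho$.
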